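# Risk-Averse Restless Bandits Need Random Subsidies

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Restless Multi-Armed Bandits (RMABs) are used to decide which patients a community health worker should contact. Their optimality theory rests on one fact: for a risk-neutral planner, a subsidy for passivity splits a large cohort into single-patient problems at vanishing loss. We determine what becomes of this fact when the planner has exponential utility for the cohort's total outcome. (1) Under any degree of risk aversion, the split can fail for every deterministic sequence of subsidies. It is restored by making the subsidy a *random process*, although the model has no common randomness. The resulting bound is within $O(\sqrt N)$ of the optimum for $N$ arbitrary, different arms, with no indexability assumption. (2) For mild risk aversion and identical non-degenerate arms, a spectral radius decides whether Whittle's constant subsidy suffices. Under the classical attractor conditions, the Whittle Index policy remains optimal up to an exponentially small error. (3) The many-arm limit is a convex program for risk-neutral and risk-seeking planners, but is PSPACE-hard to approximate at every positive level of risk aversion.

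**KEYWORDS**

Restless Multi-Armed Bandits; Whittle Index; Exponential Utility; Lagrangian Relaxation; Intervention Planning; POMDP

## 1 INTRODUCTION

A community health worker (CHW) who supervises tuberculosis treatment can call only $k$ of her $N$ patients each day. A call improves adherence and yields a report, which may be false. Mate et al. [14] modeled this health monitoring and intervention problem (HMIP) as an RMAB. Mate, Perrault and Tambe [15] then argued that CHWs are not risk neutral. They replaced each patient's reward by a nonlinear function of the belief state and gave sufficient conditions for indexability. Akbarzadeh et al. [1] instead applied a utility function to each arm's total reward.

Both approaches maximize the expectation of a sum over patients, so the usual decomposition applies by construction. Such a criterion depends only on each patient's marginal law. It cannot distinguish a plan under which patients fail independently from one under which they fail together. Yet a shared budget makes failures dependent, because a wave of relapses uses up the calls that other patients need.

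We study a planner who has exponential utility for the *total* outcome of the cohort, and ask whether her problem still decomposes into single-patient problems. Our contributions are the following.

1. We prove that it does, provided that the subsidy is random (Theorem 1). Randomness is necessary already for the Collapsing Bandits of [14] (Theorem 2). For HMIPs with imprecise observations, the error per patient and day vanishes uniformly in the length of the program (Theorem 3).
2. We extend the asymptotic optimality of the Whittle Index policy to mild risk aversion. We also show that local instability, which does not affect the risk-neutral limit, makes Whittle's bound wrong under arbitrarily small risk aversion (Theorem 4).
3. We show that risk-averse planning stays PSPACE-hard as $N\to\infty$ (Theorem 5).

## 2 BACKGROUND

### 2.1 Restless Multi-Armed Bandits

There are $N$ arms and $T$ days. On each day, arm $n$ has a state $s_n$, receives an action $a_n\in\{0,1\}$, earns $r_n(s_n,a_n)\in[0,1]$, and moves to a random state $s_n'$. Given the current states and actions, arms move independently. State spaces may be infinite, and all data may depend on the arm and the day. We assume only that each state–action pair has at most $B$ successors, where $B\ge2$.

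An action vector is *feasible* if $\sum_n a_n=k$. We write $\alpha=k/N\in(0,1)$. A budget of at most $k$ is modeled by adding $k$ inert arms.

### 2.2 Whittle Index Solution Technique

Whittle [24] removes the budget and pays a subsidy $m$ for passivity. We write this payment as $m(\alpha-a)$, so that it sums to zero on feasible actions. The sum of the resulting single-arm values bounds the optimum from above. An arm is *indexable* if its passive set grows with $m$. The index of a state is the subsidy at which it turns passive, and the Whittle Index policy pulls the $k$ arms of largest index.

For risk-neutral planners with a finite horizon, the best deterministic sequence $m_1,\dots,m_T$ gives a bound that is tight up to $O(\sqrt N)$ [4]. In the long run, the Whittle Index policy is asymptotically optimal under a global attractor condition [23], and exponentially so in non-degenerate cases [11].

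### 2.3 Related Work

The closest works are [15] and [1], which study indexability for the per-arm criteria described above. Exponential utility goes back to Howard and Matheson [13] for MDPs, and has been studied for rested bandits [7]. In risk-sensitive mean-field games, each agent has its own utility [19]. Dupuis et al. [8] study cooperative risk-sensitive control of many agents without a hard activation budget.

Brown and Zhang [5] use multipliers that depend on the history of a shared signal. Their signal is part of the model and has a given law. Ours exists only in the dual problem, and its law is optimized. Hong et al. [12] show that local stability governs the *rate* at which the risk-neutral bound is approached. Under risk aversion, we find that it governs whether the bound is approached at all. RMABs with finitely many arms are PSPACE-hard [18], but their risk-neutral many-arm limit is a linear program.

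Our proofs borrow several ideas. Bounding a mean-field error by a Gaussian or Rademacher width comes from nonlinear large deviations [2, 9]. We bound the width layer by layer as in [3], using Maurer's contraction argument [16]. Appendix D uses Yan's steering rule [25], and Appendix E enforces fair coins by betting, as in [20].

## 3 PROBLEM FORMULATION

The planner maximizes the certainty equivalent of the total reward $R$ of all arms over all days,
$$C[R]=-\tfrac1\gamma\ln\mathbb E\,e^{-\gamma R},$$
with $C=\mathbb E$ when $\gamma=0$. She is risk averse if $\gamma>0$ and risk seeking if $\gamma<0$.

The functional $C$ is monotone, commutes with adding constants, and is additive over independent variables. Every monotone additive statistic of bounded variables is a mixture of such functionals and their limits [17]. We keep $\gamma$ fixed as $N$ grows, so that the value placed on a patient does not change when unrelated patients are enrolled.

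The optimal value over all history-dependent policies is $J_1$, where $J_{T+1}=0$ and [13]
$$J_t(\mathbf s)=\max_{\mathbf a\text{ feasible}}\Big\{\sum_n r_n(s_n,a_n)+C[J_{t+1}(\mathbf s')\mid\mathbf s,\mathbf a]\Big\}.$$

**Patients.** In an HMIP, a patient has a latent state $i\in\{0,1\}$, and $R$ counts adherent patient-days. Under action $a$, the patient emits $\omega\in\Omega$ and moves to $j$ with probability $K^a(\omega,j\mid i)$. Passive patients emit a fixed null observation.

In the notation of [15], precise observations give $K^1(\omega,j\mid i)=\mathbb 1\{\omega=i\}P^a_{ij}$, and imprecise ones give $K^1(\omega,1\mid i)=e_{i\omega}P^a_\omega$. Any other kernel is also allowed. Put
$$\rho_\gamma(b)=-\tfrac1\gamma\ln(1-b+be^{-\gamma}),\qquad (w_0,w_1)=\frac{(1-b,\;be^{-\gamma})}{1-b+be^{-\gamma}}.$$

**Proposition 1.** *Replace each patient by an arm with state $b\in[0,1]$, initially the prior belief, and reward $\rho_\gamma(b)$. The arm emits $\omega$ with probability $P(\omega)=\sum_{i,j}w_iK^a(\omega,j\mid i)$ and then moves to $b'=\sum_iw_iK^a(\omega,1\mid i)/P(\omega)$. Every policy has the same certainty equivalent in the two problems.*

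*Proof.* For $\gamma=0$ this is the usual belief MDP. Otherwise, let $M^{a,\omega}_{ij}=e^{-\gamma i}K^a(\omega,j\mid i)$. A joint history contributes to $\mathbb Ee^{-\gamma R}$ the policy's action probabilities times the product over patients of $(1-b,b)M^{a_1,\omega_1}\cdots M^{a_T,\omega_T}\mathbf 1$. Now apply $(1-b,b)M^{a,\omega}=e^{-\gamma\rho_\gamma(b)}P(\omega)(1-b',b')$ repeatedly. □

This is the standard risk-sensitive information state [10]. The reward $\rho_\gamma$ is convex for $\gamma>0$ and concave for $\gamma<0$, which agrees with the shapes chosen in [15]. However, the planner must still apply $C$ to future observations, and this is what changes the decomposition.

## 4 PLANNING WITH RANDOM SUBSIDIES

### 4.1 Subsidy Trees and Asymptotic Optimality

**Definition 1 (Subsidy Trees).** *The only day-$(T+1)$ tree is the empty tree. A day-$t$ tree $z$ consists of a subsidy $m_z\in\mathbb R$ and a finitely supported law $\mu_z$ on day-$(t+1)$ trees. A* path *is a tree without branching, that is, a deterministic sequence of subsidies.*

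Each arm is solved separately against a tree. Set $V=0$ for the empty tree, and
$$q_{n,y}(s,a)=r_n(s,a)+C[V_{n,y}(s')\mid s,a],\tag{1}$$
$$V_{n,z}(s)=\max_{a\in\{0,1\}}\Big\{m_z(\alpha-a)+\sum_y\mu_z(y)\,q_{n,y}(s,a)\Big\}.\tag{2}$$
The arm is thus risk sensitive toward its own transitions and risk neutral toward the subsidy. Define
$$L_z(\mathbf s)=\sum_nV_{n,z}(s_n),\qquad U_t(\mathbf s)=\inf_{\text{day-}t\text{ trees }z}L_z(\mathbf s).$$

**Theorem 1 (Random-Subsidy Duality).** *For any $N$ arms, any initial state and any $\gamma\in\mathbb R$,*
$$0\le U_1-J_1\le T(2B)^T\sqrt N.$$

*(a) If $\gamma>0$ and the arms are identical with $d$ states, then also $U_1-J_1\le Td\,\big(T+\gamma^{-1}\ln(N+1)\big)$.*

*(b) If $\gamma\le0$, the infimum can be restricted to paths, and $L_z$ is a convex function of the path.*

The order $\sqrt N$ cannot be improved uniformly in $\gamma$, since it is attained at $\gamma=0$ [11, Remark 3.1].

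Intuitively, a risk-averse planner acts as if an adversary could bias the patients' transitions after seeing her action. The adversary can make calls either scarce or plentiful tomorrow, so she must hedge today. The law $\mu_z$ is the multiplier of that hedge.

*Proof Sketch.* Linear programming duality gives a fractional action that is good against all future trees at once. We lose value by rounding this action, and by letting the future tree depend on tomorrow's state. Both losses are controlled by the Rademacher complexity of the family of single-arm value functions. This is $O(\sqrt N)$ however large the trees are. The full proof is in Appendix A. □

### 4.2 The Hedged Policy

The proof shows that the bounds of Theorem 1 also hold with the value of the following policy in place of $J_1$.

> **Algorithm 1: Hedged Policy.** On day $t$ in state $\mathbf s$, choose a feasible $\mathbf a$ that maximizes $\inf_y\sum_nq_{n,y}(s_n,a_n)$, where $y$ ranges over day-$(t+1)$ trees.

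**Remark 1.** Over a finite family of trees, the fractional version of this step is a linear program. Its dual solution $(\mu,m)$ gives arm $n$ the averaged index $\sum_y\mu(y)\big(q_{n,y}(s_n,1)-q_{n,y}(s_n,0)\big)$. Arms above $m$ are pulled, and arms below $m$ are not.

### 4.3 Application to Collapsing Bandits

Collapsing Bandits [14] are patients with precise observations whose transition probabilities lie in $(0,1)$ and satisfy $P^p_{01}<P^p_{11}<P^a_{11}$ and $P^p_{01}<P^a_{01}<P^a_{11}$.

**Theorem 2 (Necessity of Randomness).** *For every $\gamma>0$, there are two types of Collapsing Bandit and a constant $c>0$ with the following property. With $N/2$ patients of each type, $k=N/2$ and $T=3$, every path $z$ has $L_z\ge J_1+cN$.*

*Proof Sketch.* Calling one type today creates an uncertain demand for calls tomorrow, while calling the other type removes demand. The value of the first choice is strictly concave in tomorrow's subsidy, so randomizing that subsidy lowers the bound. See Appendix B. □

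## 5 IMPRECISE OBSERVATIONS AND LONG PROGRAMS

The general constant in Theorem 1 is exponential in $T$. For HMIPs it can be made linear, even when all patients differ and their reports are unreliable.

Call a patient *$\delta$-mixing* if its kernel is the same on all days, its prior lies in $[\delta,1-\delta]$, and for each $a,\omega,i$ the two numbers $K^a(\omega,0\mid i)$ and $K^a(\omega,1\mid i)$ are both zero or both at least $\delta$. Let $p$ be the number of free parameters of a kernel. Then $p=4$ for precise observations, and $p\le4|\Omega|$ always.

**Theorem 3 (Uniformity in the Horizon).** *For $\gamma\neq0$ there is a constant $c=c(\gamma,\delta,|\Omega|)$ such that every cohort of $\delta$-mixing patients satisfies*
$$0\le\frac{U_1-J_1}{NT}\le c\,N^{-1/(p+2)}\qquad\text{for all }N,\ k\text{ and }T.$$

*Proof Sketch.* In exponential form, (2) is monotone and homogeneous in the unnormalized belief. This gives a Lipschitz bound that depends on neither the tree nor the horizon. See Appendix C. □

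## 6 LIMITS OF THE WHITTLE INDEX TECHNIQUE

### 6.1 When One Subsidy Suffices

Consider identical arms with a finite state set $S$, fixed rewards and fixed transition matrices $P^0,P^1$. Fix $\alpha$, and let $N$ range over values for which $\alpha N$ is an integer. The *long-run value* of a policy is $\liminf_TC[R]/(NT)$. *Whittle's bound* is
$$w_\gamma=\inf_m\ \limsup_{T\to\infty}\ \max_s\ V_{(m,\dots,m)}(s)/T.$$
We use the usual non-degeneracy condition on the risk-neutral problem.

**Definition 2 (Non-Degeneracy).** *The arm is non-degenerate if there are a partition $S=S^+\cup\{s^\circ\}\cup S^-$, numbers $g,m$ and a vector $h$ such that:*

*(i) $g+h(s)\ge r(s,a)+m(\alpha-a)+P^a_sh$, with equality exactly on the* tight *pairs. These are action 1 on $S^+$, action 0 on $S^-$, and both actions at $s^\circ$.*

*(ii) The two deterministic stationary policies that use only tight pairs are unichain, and $\alpha$ lies strictly between their activation rates.*

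A *priority policy* pulls arms in a fixed order of states that puts $S^+$ first, then $s^\circ$, then $S^-$. For an indexable arm, the Whittle Index policy is one of these.

Let $\nu$ be the *profile*, the vector of fractions of arms in each state. Let $\Phi(\nu)$ be the expected next profile under a priority policy. Mix the stationary state–action laws of the two policies in (ii) to get a law $f^*$ with activation rate $\alpha$. Its state marginal $\nu^*$ is a fixed point of $\Phi$. Near $\nu^*$ we have $\Phi(\nu^*+x)=\nu^*+xA$, where $A$ has rows
$$A_s=P^1_s-P^1_{s^\circ}+P^0_{s^\circ}\quad(s\in S^+),\qquad A_s=P^0_s\quad(s\notin S^+).$$
Let $\varrho$ be the spectral radius of $A$ on row vectors that sum to zero.

**Theorem 4 (Stability Dichotomy).** *For a non-degenerate arm, there are $\gamma_0,c>0$ such that the following hold for all $0<\gamma<\gamma_0$, all $N$ and all initial states.*

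*(a) If $\varrho<1$ and every orbit of $\Phi$ converges to $\nu^*$, the priority policy has long-run value at least $w_\gamma-e^{-cN}/c$.*

*(b) If $\varrho<1$ and all transition probabilities are positive, some policy has long-run value at least $w_\gamma-e^{-cN}/c$.*

*(c) If $\varrho>1$ and all transition probabilities are positive, then $\limsup_TJ_1/(NT)\le w_\gamma-c\gamma$.*

*Proof Sketch.* After a change of measure, the planner loses value only by using pairs that are not tight. If $\varrho<1$, this requires an exponentially rare fluctuation. If $\varrho>1$, a bias of size $\varepsilon$ has entropy of order $\varepsilon^2$, while resisting it costs order $\varepsilon$. See Appendix D. □

**Remark 2.** Case (c) occurs. Take states $+,\circ,-$ and $\alpha=1/2$. With probability $1/4$ the arm jumps to a uniform state. Otherwise $+$ and $-$ swap, and $\circ$ moves to $+$ if active and to $-$ if passive. Pay 1 on $(+,1)$, $(-,0)$, $(\circ,0)$ and $(\circ,1)$, and 0 elsewhere. Definition 2 holds with $g=1$, $m=0$, $h=0$, and $(e_+-e_-)A=-\frac32(e_+-e_-)$. At $\gamma=0$, by contrast, Whittle's bound is asymptotically tight for this arm [11, Theorem 2.1].

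### 6.2 Computational Hardness

For identical arms with fixed $\alpha$ and a fixed initial profile, $U_1/N$ does not depend on $N$. By Theorem 1 it equals $u^*=\lim_NJ_1/N$. For $\gamma\le0$, Theorem 1(b) expresses $u^*$ as a convex minimization in $T$ variables.

**Theorem 5 (Hardness of the Limit).** *Fix any $\gamma>0$. Given an arm, an initial profile and a horizon in unary, it is PSPACE-hard to approximate $u^*$ within $\pm1$. This holds with $\alpha=1/2$, rewards in $\{0,1\}$ and transition probabilities in $\{0,\frac12,1\}$.*

*Proof Sketch.* We use three kinds of arm to test a subsidy tree. The first forces the subsidies to encode bits. The second forces designated bits to be fair coins. The third checks that the bits satisfy a formula. The best tree is then the best prover in an interactive proof. See Appendix E. □

**Corollary 1.** *Fix a rational $\gamma>0$. Unless $\mathrm{PSPACE}\subseteq\mathrm{BPP}^{\mathrm{NP}}$, no polynomial-time policy comes within $N/2$ of $J_1$ on all these instances once $N$ exceeds a fixed polynomial in the instance size.*

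## 7 DISCUSSION AND CONCLUSION

A cohort can be planned one patient at a time under exponential utility of either sign. Risk-neutral and risk-seeking planners need one sequence of subsidies. A risk-averse planner needs, in general, a random process of subsidies, and finding the best one is intractable. For stable arms and mild risk aversion, a single number is enough.

We have not settled the boundary case $\varrho=1$ or found the largest $\gamma_0$ in Theorem 4. We also do not know whether the exponential dependence on $T$ in Theorem 1 is necessary for general arms. Theorem 5 uses arms with many states, so it leaves room for fast algorithms for HMIPs.

# SUPPLEMENTARY MATERIAL

## A PROOF OF THEOREM 1

For a bounded set $H\subset\mathbb R^N$, let $\operatorname{Rad}(H)=\mathbb E\sup_{v\in H}\sum_n\epsilon_nv_n$, where the $\epsilon_n$ are independent uniform signs. This quantity is subadditive under sums of sets, and is unchanged by negation or by taking convex hulls.

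**Fact 1** (Gibbs variational principle). Let $X$ be a function on a finite probability space with law $P$. Then $C[X]$ is the minimum (if $\gamma>0$) or maximum (if $\gamma<0$) of $\mathbb E_QX+\gamma^{-1}\mathrm{KL}(Q\|P)$ over $Q\ll P$.

**Lemma 1.** *If $\xi_1,\dots,\xi_N$ are martingale differences in $[-1,1]$, then $\mathbb E\sup_{v\in H}\sum_n\xi_nv_n\le\operatorname{Rad}(H)$.*

*Proof.* Among mean-zero variables in $[-1,1]$, a uniform sign maximizes the expectation of every convex function. The supremum is convex in each $\xi_n$. Replace $\xi_N,\xi_{N-1},\dots,\xi_1$ by independent signs in this order, conditioning each time on the past. □

**Lemma 2.** *Let $\phi_n:\mathbb R^B\to\mathbb R$ be 1-Lipschitz in the maximum norm, and let $v^z_n\in\mathbb R^B$ be bounded. Then*
$$\operatorname{Rad}\{(\phi_n(v_n^z))_n:z\}\le\sum_{j=1}^B\operatorname{Rad}\{(v^z_{n,j})_n:z\}.$$

*Proof.* Let $\epsilon'$ be a vector of $B$ independent signs. By Jensen's inequality, $\|u\|_\infty\le\mathbb E|\langle\epsilon',u\rangle|$. Hence, for bounded numbers $A_z$,
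$$\begin{aligned}\mathbb E\sup_z[A_z+\epsilon\phi(v^z)]&=\tfrac12\sup_{z,z'}[A_z+A_{z'}+\phi(v^z)-\phi(v^{z'})]\\&\le\tfrac12\mathbb E\sup_{z,z'}\big[A_z+A_{z'}+|\langle\epsilon',v^z-v^{z'}\rangle|\big]\\&=\mathbb E\sup_z[A_z+\langle\epsilon',v^z\rangle].\end{aligned}$$
In the last step, the absolute value is dropped by symmetry in $z,z'$. Apply this for each $n$, then split the supremum over $j$. □

**Lemma 3.** *We have $J_t\le U_t$, and Theorem 1(b) holds.*

*Proof.* Suppose $J_{t+1}\le L_y$ for every $y$. For feasible $\mathbf a$, independence gives
$$\sum_nr_n+C[J_{t+1}(\mathbf s')]\le\sum_nr_n+C[L_y(\mathbf s')]=\sum_nq_{n,y}(s_n,a_n).\tag{3}$$
Average over $\mu_z$ and add $m_z\sum_n(\alpha-a_n)=0$. The result is at most $L_z(\mathbf s)$.

For $\gamma\le0$, the functional $C$ is convex and monotone. By induction, $q$ and $V$ are then convex functions of the path. Let $\bar z$ be the path of expected subsidies of $z$. If $V_{n,y}\ge V_{n,\bar y}$ for all $y$, then $\sum_y\mu_z(y)q_{n,y}\ge\sum_y\mu_z(y)q_{n,\bar y}$, and convexity gives $V_{n,z}\ge V_{n,\bar z}$. □

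**Lemma 4 (One Day).** *Fix $t$, and let $y$ range over day-$(t+1)$ trees. Suppose that for some constants $c_{n,y}$, the functions $\bar V_{n,y}=V_{n,y}-c_{n,y}$ are bounded and satisfy*
$$\operatorname{Rad}\{(\bar V_{n,y}(s'_n))_n:y\}\le\mathcal R\quad\text{for all }\mathbf s'.$$
*Suppose also that $|q_{n,y}(s,1)-q_{n,y}(s,0)|\le D$ always. Then the action $\mathbf a$ of Algorithm 1 satisfies*
$$\sum_nr_n(s_n,a_n)+C[U_{t+1}(\mathbf s')]\ge U_t(\mathbf s)-3B\mathcal R-D\sqrt N/2.$$

*Proof.* **Step 1: a fractional action.** Let $X=\{x\in[0,1]^N:\sum_nx_n=k\}$ and
$$\ell_y(x)=\sum_n\big[(1-x_n)q_{n,y}(s_n,0)+x_nq_{n,y}(s_n,1)\big].$$
For a finite set $F$ of trees, linear programming duality gives
$$\max_{x\in X}\min_{y\in F}\ell_y(x)=\min_{\mu,m}\max_{x\in[0,1]^N}\Big\{\sum_{y\in F}\mu(y)\ell_y(x)+m\sum_n(\alpha-x_n)\Big\}.$$
The inner maximum is $L_z(\mathbf s)$ for the tree $z=(m,\mu)$, so it is at least $U_t(\mathbf s)$. The compact sets $\{x\in X:\ell_y(x)\ge U_t(\mathbf s)\}$ therefore have the finite intersection property. Fix an $x$ that lies in all of them.

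**Step 2: rounding.** Draw independent $\hat a_n\sim\text{Bernoulli}(x_n)$. For each action, $q_{n,y}-c_{n,y}$ is a function of $B$ values of $\bar V_{n,y}$ that is 1-Lipschitz in the maximum norm. Lemmas 1 and 2 thus give
$$\mathbb E\sup_y[\ell_y(x)-\ell_y(\hat{\mathbf a})]\le2B\mathcal R.$$
Flipping $|\sum_n\hat a_n-k|$ coordinates makes $\hat{\mathbf a}$ feasible. The expected number of flips is at most $\sqrt N/2$, and each costs at most $D$. So some feasible action, and hence the action $\mathbf a$ of Algorithm 1, satisfies
$$\inf_y\ell_y(\mathbf a)\ge U_t(\mathbf s)-2B\mathcal R-D\sqrt N/2.$$

**Step 3: exchanging $C$ and the infimum.** Let $W=U_{t+1}(\mathbf s')$ and $I=\inf_yC[L_y(\mathbf s')]$. By the equality in (3), it remains to prove $C[W]\ge I-B\mathcal R$.

List the successors of arm $n$ as $s_{n,1},\dots,s_{n,B}$, padding with probability zero. Let $j_n$, with law $P_n$, be the label drawn. For a law $Q$ on $(j_1,\dots,j_N)$, write $Q_n$ for the conditional law of $j_n$ given $j_1,\dots,j_{n-1}$. Put $\mathcal K=\gamma^{-1}\sum_n\mathrm{KL}(Q_n\|P_n)$. We claim that some $Q$ satisfies
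$$C[W]\ge\mathbb E_Q[W+\mathcal K]\qquad\text{and}\qquad\sum_n\mathbb E_{Q_n}V_{n,y}+\mathcal K\ge I\ \text{ pointwise},\tag{4}$$
for all trees $y$ if $\gamma\ge0$, and for all paths $y$ if $\gamma<0$.

- For $\gamma>0$, take the minimizer for $W$ in Fact 1. The chain rule for relative entropy gives the first inequality. Fact 1 applied to each arm gives the second.
- For $\gamma=0$, take $Q=\bigotimes_nP_n$ and $\mathcal K=0$.
- For $\gamma<0$, use product laws. The left side of the second inequality is convex in the path and concave in $(Q_n)$, and its maximum over $(Q_n)$ is $C[L_y]$. The minimax theorem gives one $Q$ that works for all paths. The first inequality is Fact 1.

Let $\xi_{n,j}=Q_n(j)-\mathbb 1\{j_n=j\}$. Since $\sum_j\xi_{n,j}=0$, (4) gives
$$L_y(\mathbf s')+\mathcal K\ge I-\sum_{j=1}^B\sum_n\xi_{n,j}\bar V_{n,y}(s_{n,j}).$$
Take the infimum over $y$. This turns $L_y$ into $W$, by Lemma 3 when $\gamma<0$. Now take $\mathbb E_Q$. For each $j$, the $\xi_{n,j}$ are martingale differences in $[-1,1]$ under $Q$. By Lemma 1, each $j$ costs at most $\mathcal R$. □

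By backward induction, the value of Algorithm 1 is at least $U_1$ minus the sum of the daily errors in Lemma 4. We now bound these errors.

**General arms.** Set $c=0$ for the empty tree and
$$c_z=\max_am_z(\alpha-a)+\sum_y\mu_z(y)c_y.$$
Put $\bar V_{n,z}=V_{n,z}-c_z$ and $\bar q_{n,y}=q_{n,y}-c_y$. Then
$$\bar V_{n,z}(s)=\max_a\Big\{-\pi_a+\sum_y\mu_z(y)\bar q_{n,y}(s,a)\Big\},\tag{5}$$
where $\pi_1=\max(m_z,0)$ and $\pi_0=\max(-m_z,0)$. One of the $\pi_a$ is zero, so on day $t$ both $\bar V$ and $\bar q$ lie in $[0,T-t+1]$. We may therefore take $D=T$. Moreover, clipping all subsidies to $[-T,T]$ leaves $\bar V$ unchanged and does not increase $c_z$ or $L_z$.

Let $\mathcal R_t$ be the supremum over $\mathbf s$ of $\operatorname{Rad}\{(\bar V_{n,z}(s_n))_n:z\}$ on day $t$. The constant vectors with entry in $[0,T]$ have Rademacher complexity at most $T\sqrt N/2$. Apply Lemma 2 to the maximum in (5), remove the convex combination, and apply Lemma 2 to (1). This gives
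$$\mathcal R_t\le T\sqrt N+2B\,\mathcal R_{t+1},\qquad\mathcal R_{T+1}=0.$$
Hence $\sum_{t=1}^T\mathcal R_{t+1}\le T\sqrt N(2B)^T/(2B-1)^2$. Since $B\ge2$, the total error is at most
$$\tfrac23T(2B)^T\sqrt N+\tfrac12T^2\sqrt N\le T(2B)^T\sqrt N.$$

**Part (a).** For identical arms, $\ell_y(x)$ depends only on the $d$ totals of $x$ over arms in the same state. Round each total up or down while preserving their sum. Step 2 then costs at most $dT$.

There are at most $(N+1)^d$ profiles. Let $F$ contain an $\eta$-optimal day-$(t+1)$ tree for each. Then $e^{-\gamma W}\le e^{\gamma\eta}\sum_{y\in F}e^{-\gamma L_y}$. Taking expectations and letting $\eta\to0$ shows that Step 3 costs at most $\gamma^{-1}d\ln(N+1)$. □

## B PROOF OF THEOREM 2

We begin with two boundary types.

- A *fragile* patient keeps its latent state when active and becomes non-adherent when passive. Its initial state is $\xi\sim\text{Bernoulli}(b)$.
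- A *curable* patient becomes adherent when active and keeps its state when passive. It starts non-adherent.

Choose $b\in(0,1)$ with $C[3\xi]-C[\xi]>1$. This is possible because the difference tends to 2 as $b\to1$.

Actions on day 3 have no effect, so that day's subsidy adds $k|m_3|$ to $L$, and $m_3=0$ is best. Read each subsidy as a price per pull, together with a refund of $km_t$ to the planner. For $m=m_2\in[0,1]$, the single-patient values before paying $m_1$ are:

| | passive on day 1 | active on day 1 |
|---|---|---|
| fragile | $C[\xi]$ | $C[(3-m)\xi]$ |
| curable | $1-m$ | $2$ |

Minimizing over $m_1$ gives $L/k=\max\{f_0(m),f_1(m)\}$, where
$$f_0(m)=2+C[\xi]+m,\qquad f_1(m)=1+C[(3-m)\xi].$$
Here $f_0$ corresponds to calling the curable patients first, and $f_1$ to calling the fragile ones first. For $m\notin[0,1]$, each of these two options has its value at the nearest endpoint plus the distance to that endpoint. So it suffices to consider $m\in[0,1]$.

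The function $f_0$ is affine and increasing. The function $f_1$ is decreasing and, since $\gamma>0$, strictly concave. Also $f_1(0)>f_0(0)$ and $f_1(1)<3\le f_0(1)$. They therefore cross at some $m^\circ\in(0,1)$, and the best path has $L/k=f_0(m^\circ)$.

Now let $m_2=1$ with probability $\theta$, and $m_2=0$ otherwise. With the best $m_1$, this tree has
$$L/k=\max\{f_0(\theta),\ (1-\theta)f_1(0)+\theta f_1(1)\}.$$
At $\theta=m^\circ$, the second term is strictly below $f_1(m^\circ)=f_0(m^\circ)$. For slightly smaller $\theta$, both terms are strictly below $f_0(m^\circ)$. This tree therefore beats every path by a positive multiple of $N$.

Finally, perturb $(P^p_{01},P^p_{11},P^a_{01},P^a_{11})$ to $(\varepsilon,2\varepsilon,2\varepsilon,1-\varepsilon)$ for fragile patients and to $(\varepsilon,1-2\varepsilon,1-2\varepsilon,1-\varepsilon)$ for curable ones. Both are Collapsing Bandits. By clipping, paths can be restricted to $[-3,3]^3$. By (6) below, $L/k$ is jointly continuous in the subsidies and $\varepsilon$. The gap thus persists for small $\varepsilon$. By Lemma 3, $J_1$ is at most the value of the tree. □

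## C PROOF OF THEOREM 3

For $u=(u_0,u_1)\ge0$, let $|u|=u_0+u_1$ and $Z_z(u)=|u|\,e^{-\gamma V_z(u_1/|u|)}$, with $Z_z(0)=0$. The empty tree has $Z(u)=|u|$. With the matrices of Proposition 1, equation (2) becomes
$$Z_z(u)=\min_a\ e^{-\gamma m_z(\alpha-a)}\prod_y\Big(\sum_\omega Z_y(uM^{a,\omega})\Big)^{\mu_z(y)},\tag{6}$$
with a maximum in place of the minimum if $\gamma<0$. By induction, $Z_z$ is homogeneous of degree one in $u$, and nondecreasing in $u$ and in the matrix entries.

Each updated state is an average of ratios $K^a(\omega,1\mid i)/\sum_jK^a(\omega,j\mid i)$, so all states lie in $[\delta,1-\delta]$. On this interval, $(1-b,b)\le e^{|b-b'|/\delta}(1-b',b')$. Hence every $V_z$ is $\Lambda$-Lipschitz, with $\Lambda=1/(|\gamma|\delta)$. The reward does not depend on the action, so Lemma 4 applies with $D=\Lambda$.

**Few kernels.** Suppose the cohort has only $d$ distinct kernels, and take $c_{n,y}=V_{n,y}(\delta)$. For a group $G$ of patients with the same kernel,
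$$\mathbb E\sup_y\sum_{n\in G}\epsilon_n\bar V_y(b_n)\le\Lambda\int_\delta^{1-\delta}\mathbb E\Big|\sum_{n\in G}\epsilon_n\mathbb 1\{x<b_n\}\Big|\,dx\le\Lambda\sqrt{|G|}.$$
So $\mathcal R\le\Lambda\sqrt{dN}$. With $B=\max(2,|\Omega|)$, Lemma 4 gives $U_1-J_1\le(3B+1)\Lambda T\sqrt{dN}$.

**Arbitrary kernels.** Let $0<\eta\le1$. Group kernels by their zero pattern and by a grid on their $p$ free parameters. This gives $d=O(\eta^{-p})$ groups, within which corresponding entries differ by a factor of at most $e^\eta$. Replace each kernel by a fixed member of its group.

By (6), every $L_z$ changes by at most $NT\eta/|\gamma|$. By the product formula in the proof of Proposition 1, so does the value of every policy. Therefore
$$U_1-J_1\le2NT\eta/|\gamma|+O\big(T\sqrt{N\eta^{-p}}\big).$$
Take $\eta=N^{-1/(p+2)}$. □

## D PROOF OF THEOREM 4

Both policies in Definition 2(ii) give $s^\circ$ positive stationary mass, since otherwise they would share a stationary law and an activation rate. Hence
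$$\nu^*(S^+)<\alpha<\nu^*(S^+)+\nu^*(s^\circ).$$
Near $\nu^*$, a priority policy therefore uses only tight pairs. Any state–action vector $f$, possibly signed, that is supported on tight pairs and has marginal $\nu$ and active mass $\alpha$ satisfies
$$\sum_{s,a}f(s,a)P^a_s=\nu A+\alpha(P^1_{s^\circ}-P^0_{s^\circ}).\tag{7}$$

**Change of measure.** Define
$$\Delta(s,a)=g+h(s)-r(s,a)-m(\alpha-a)-C[h(s')\mid s,a].$$
This is smooth in $(\gamma,g,m,h)$, including at $\gamma=0$. With $h(s^\circ)$ held fixed, the conditions $\Delta=0$ on tight pairs are $|S|+1$ equations in $|S|+1$ unknowns.

Their Jacobian at $\gamma=0$ is invertible. Indeed, suppose $g'+h'(s)=m'(\alpha-a)+P^a_sh'$ on tight pairs. Averaging under the two stationary laws, whose activation rates differ, gives $m'=g'=0$. Then $h'$ is constant by the unichain property, and so it is zero.

The implicit function theorem gives a solution $(g_\gamma,m_\gamma,h_\gamma)$ for small $\gamma$. On the remaining pairs, $\Delta$ stays in a fixed interval $[\Delta_-,\Delta_+]$ with $\Delta_->0$. Thus $(g_\gamma,h_\gamma)$ solves the single-arm Bellman equation at subsidy $m_\gamma$, and $w_\gamma\le g_\gamma$.

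Let $\tilde P^a_{ss'}\propto P^a_{ss'}e^{-\gamma h_\gamma(s')}$, so that $\tilde P\to P$ as $\gamma\to0$. Then
$$P^a_{ss'}e^{-\gamma r(s,a)}=\tilde P^a_{ss'}\exp\Big(\gamma\big[h_\gamma(s')-h_\gamma(s)-g_\gamma+m_\gamma(\alpha-a)+\Delta(s,a)\big]\Big).$$
Multiply over arms and days. The subsidies cancel and the $h_\gamma$ terms telescope. Writing $\Gamma$ for the sum of $\Delta$ over arms and days, every policy has
$$C[R]=NTg_\gamma-\gamma^{-1}\ln\tilde{\mathbb E}e^{\gamma\Gamma}+O(N),\tag{8}$$
where the last term is bounded uniformly in $T$.

**Parts (a) and (b).** Choose a norm in which $A$ contracts vectors that sum to zero. Let $\mathcal B$ be a small open ball of profiles around $\nu^*$, on which the priority policy uses only tight pairs. For each part we specify a policy, with noise-free profile map $\Psi$ under $P$. Call day $t$ *rough* if $\|\nu_{t+1}-\Psi(\nu_t)\|>\kappa$.

We claim that there are $H$ and $\kappa>0$, independent of $N$ and $\gamma$, such that the profile lies in $\mathcal B$ after any $H$ consecutive days that are not rough.

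In (a), take $\Psi=\Phi$. Every orbit enters the open ball of half the radius, which is invariant. Compactness gives a common entry time $H$, and Lipschitz continuity of $\Phi$ gives $\kappa$.

In (b), use a priority policy inside $\mathcal B$. Outside $\mathcal B$, let $\lambda(\nu)=\min_s\nu_s/\nu^*_s$, and pull mass
$$\lambda f^*(s,1)+\alpha(\nu_s-\lambda\nu_s^*)$$
in state $s$, rounded to whole arms with the total preserved. If $\delta$ is the least transition probability, this rule gives $\Psi(\nu)\ge(\lambda+(1-\lambda)\delta)\nu^*$. So on a day outside $\mathcal B$ that is not rough,
$$1-\lambda(\nu_{t+1})\le(1-\delta)(1-\lambda(\nu_t))+O(\kappa).$$
Also $\|\nu-\nu^*\|=O(1-\lambda(\nu))$. For small $\kappa$, the profile therefore enters $\mathcal B$ in bounded time. By contraction, it can leave $\mathcal B$ only on a rough day. This proves the claim.

It follows that
$$\Gamma\le N\Delta_+H\,(1+\#\text{rough days}).$$
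For small $\gamma$ and large $N$, the conditional mean of $\nu_{t+1}$ under $\tilde P$ is within $\kappa/2$ of $\Psi(\nu_t)$. By Hoeffding's inequality, each day is rough with conditional probability at most $2|S|e^{-c_1N}$, where $c_1>0$ does not depend on $\gamma$. With $x=\gamma N\Delta_+H$,
$$\tilde{\mathbb E}e^{\gamma\Gamma}\le e^x\big(1+2|S|e^{-c_1N}(e^x-1)\big)^T.$$
By (8) and $e^x-1\le xe^x$, the long-run value is at least
$$g_\gamma-2|S|\Delta_+H\,e^{-(c_1-\gamma\Delta_+H)N}.$$
Take $\gamma_0\le c_1/(2\Delta_+H)$. Small $N$ are absorbed into $c$, since $w_\gamma\le1$.

**Part (c).** We first show that $w_\gamma=g_\gamma$ for small $\gamma$. Fix $M>|m|+1$ with $M\min(\alpha,1-\alpha)\ge|g|+1$. For subsidies outside $[-M,M]$, a constant action already earns at least $g_\gamma$ per day.

Next consider the two tight policies. The gain of each is $-\gamma^{-1}$ times the logarithm of a Perron root. It is concave in the subsidy, equals $g_\gamma$ at $m_\gamma$, and tends to the risk-neutral gain as $\gamma\to0$. The policy with activation rate below $\alpha$ has risk-neutral gain above $g$ at subsidy $M$. By concavity, its gain is at least $g_\gamma$ on $[m_\gamma,M]$ for small $\gamma$. The other policy covers $[-M,m_\gamma]$. Hence $w_\gamma=g_\gamma$.

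Let $\tilde A$ be the matrix $A$ formed from $\tilde P$. For small $\gamma$, it has an eigenvalue $\lambda\in\mathbb C$ with $\sqrt{1-|\lambda|^{-2}}\ge c_2>0$, and all entries of $\tilde P$ are at least a fixed $\delta>0$. The rows of $\tilde A$ sum to one, so a right eigenvector $v$ for $\lambda$ is not constant. Scale it so that its entries have diameter $|v_i-v_j|=1$.

Fix a policy, and let $\chi_t$ be the fraction of arms on non-tight pairs on day $t$. Moving this mass to the other action and compensating at $s^\circ$ changes the state–action vector by at most $4\chi_t$ in $\ell_1$. Since $\lambda\ne1$, (7) then gives a constant $y_0$ such that $Y_t=\nu_tv-y_0$ satisfies
$$\big|\tilde{\mathbb E}[Y_{t+1}\mid\text{past}]-\lambda Y_t\big|\le4\chi_t.$$

Define a law $Q$ by adding $\pm\varepsilon(e_i-e_j)$ to every row of $\tilde P$ on day $t$, where $\varepsilon\le\delta$. Choose the sign that maximizes $|\lambda Y_t\pm\varepsilon(v_i-v_j)|$. By the parallelogram law and Cauchy–Schwarz, this maximum is at least
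$$\sqrt{|\lambda Y_t|^2+\varepsilon^2}\ge|Y_t|+c_2\varepsilon.$$
Jensen's inequality now gives $\mathbb E_Q|Y_{t+1}|\ge\mathbb E_Q|Y_t|+c_2\varepsilon-4\mathbb E_Q\chi_t$. Since $|Y_{T+1}|-|Y_1|\le1$,
$$\mathbb E_Q\Gamma\ge N\Delta_-(c_2\varepsilon T-1)/4.$$
The relative entropy of $Q$ with respect to the law under $\tilde P$ is at most $2NT\varepsilon^2/\delta$, by the $\chi^2$ bound for each transition. By Fact 1,
$$\gamma^{-1}\ln\tilde{\mathbb E}e^{\gamma\Gamma}\ge NT\Big(\frac{\Delta_-c_2\varepsilon}{4}-\frac{2\varepsilon^2}{\delta\gamma}\Big)-O(N).$$
Take $\varepsilon$ to be a small multiple of $\gamma$ and apply (8). □

## E PROOF OF THEOREM 5 AND COROLLARY 1

Consider a CNF formula on $x_1,\dots,x_\ell\in\{\pm1\}$. The variables are set in order, some by a prover who sees the earlier values and the rest by fair coins. Its *value* is the largest probability with which the prover can satisfy it.

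**Fact 2.** It is PSPACE-hard to distinguish value 1 from value at most $1/2$.

This follows from Shamir's public-coin protocol with perfect completeness [21], by appending prover variables that encode the verifier's computation. See also [6].

**The arms.** Let the formula have $W-1$ clauses. Fix an integer $\Lambda\ge2W\ell/\gamma+12W$ of polynomial size, and take $T=2\ell$ and $\alpha=1/2$. Write $\sigma=1-2a$ and $p=m/2$, so that the subsidy payment is $p\sigma$. For now, allow rewards in $[-\Lambda,\Lambda]$. Theorem 1 still gives $u^*=U_1/N$, after shifting and rescaling the rewards and rescaling $\gamma$.

The cohort consists of copies of a block of $2W$ arms. Rewards not listed are zero.

- There are $W$ *coin arms*. On entering each even day, a coin arm draws a fresh uniform sign $\xi$. On that day it earns $\Lambda\xi\sigma$.
- There is one *betting arm*. For each coin variable $x_j$, it stores its action $\sigma'$ on day $2j-1$ and earns $\Lambda\sigma'\sigma$ on day $2j$.
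- There is one *clause arm* per clause. It reads its own action on day $2j$ as the value of $x_j$. It earns $\Lambda$ on the last day if these values falsify its clause.

**Subsidies encode bits.** Fix a tree, and let $p_1,\dots,p_T$ be its random sequence of half-subsidies. Put $x_j=\operatorname{sign}(p_{2j})$, with $\operatorname{sign}0=1$. Define $\hat p_{2j}=\Lambda x_j$, $\hat p_{2j-1}=0$ and $e=\mathbb E\sum_t|p_t-\hat p_t|$.

By (2), a coin arm has value
$$\sum_j\mathbb E\big[|p_{2j-1}|+\psi(p_{2j})\big],\qquad\psi(p)=C\big[|p+\Lambda\xi|\big].$$
The number $\psi(p)$ exceeds $\big||p|-\Lambda\big|$ by an amount in $[0,\gamma^{-1}\ln2]$. So each coin arm has value in $[e,e+\ell/\gamma]$.

The other $W$ arms have deterministic transitions, so their values are ordinary optimal expectations. Let $\hat L$ be their total value when $p$ is replaced by $\hat p$. The replacement changes each value by at most $e$. Hence the block's value satisfies $L\ge\hat L$ for every tree, and $L\le\hat L+W\ell/\gamma$ if $p=\hat p$.

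**Evaluating $\hat L$.** For a coin variable, let $\beta_j$ be the conditional mean of $x_j$ given the tree's history through day $2j-1$. The betting arm has value $\ell\Lambda+\Lambda\sum_j\mathbb E|\beta_j|$. A clause arm does best to copy the bits, because each deviation loses $2\Lambda$ and the bonus is only $\Lambda$. Therefore
$$\hat L=W\ell\Lambda+\Lambda\Big(\sum_j\mathbb E|\beta_j|+\mathbb E[\#\text{false clauses}]\Big).\tag{9}$$

If the value is 1, take the tree with $p=\hat p$ that plays a winning strategy against fair coins. The bracket in (9) is zero, so $L\le W\ell\Lambda+W\ell/\gamma$.

Suppose the value is at most $1/2$. Along any tree, follow the value of the remaining game, which lies in $[0,1]$. It cannot rise at a prover variable. At a coin variable, it rises by at most $|\beta_j|/2$ in conditional expectation. So the formula is satisfied with probability at most $\frac12+\frac12\sum_j\mathbb E|\beta_j|$. The bracket in (9) is then at least $1/2$, and $L\ge W\ell\Lambda+\Lambda/2$.

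The two cases thus separate $u^*$ by at least $(\Lambda/2-W\ell/\gamma)/(2W)\ge3$.

**Normalizing.** Add $\Lambda$ to every reward. After each day, insert $2\Lambda$ days on which actions have no effect and the amount owed is paid one unit per day. This shifts the total reward by a known constant. Recording the arm's kind, the day and the amount owed in its state gives identical arms with polynomially many states and rewards in $\{0,1\}$. □

**Proof of Corollary 1.** Suppose such a policy exists. Choose a polynomially large $N\ge2/\gamma$, divisible by $2W$, for which both the policy's loss and the error in Theorem 1(a) are at most $N/2$. The policy's value per arm then lies in $[u^*-1,u^*]$.

Its total reward is a polynomially bounded integer that can be computed in polynomial time from a string of fair coins. Stockmeyer's theorem [22] says that the number of strings accepted by a polynomial-time test can be approximated within any constant factor in randomized polynomial time with an NP oracle. Applying it to each value of $R$ approximates $\mathbb Ee^{-\gamma R}$ within a factor of 2. This determines $C[R]/N$ within $1/2$, which separates the two cases above. □
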